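\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,hyperref}

\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\ff}{\mathfrak f}
\newcommand{\uf}{\mathfrak u}
\newcommand{\mpc}{\mathrm{MPC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Elementary Guarantees for Learning to Control\\
Switching Systems with Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
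In this work, we revisit the guarantees of Caldarelli, Kachaiev, Molinari and
Rosasco for Koopman-based control with finitely many actions. We give an
elementary proof of their identification rate. The error of the regression is
at most the cost of any approximation of the Koopman operator built from the
sampled features, and a Monte Carlo approximation is good enough. The only
probabilistic tools are the additivity of variances and Markov's inequality.
The bound holds for every regularization parameter, and a smaller parameter
improves the fastest rate from $n^{-1/6}$ to $n^{-1/2}$ under the same
assumptions. We also derive the two sub-optimality bounds for model predictive
control in a few lines each, with a better constant for the exact model and
with some necessary corrections to their statements.
\end{abstract}

\section{Introduction and related works}

A basic task in optimal control is to steer a system
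\begin{equation}
x_{t+1}=\ff_{u_t}(x_t),\qquad x_t\in\cX,\quad u_t\in\cU,
\label{eq:system}
\end{equation}
so that a cumulative cost is small. If $\cU$ is finite, a lifting
$z_t=\psi_{x_t}$ to a space of functions turns \eqref{eq:system} into a
\emph{linear switching} system $z_{t+1}=\cK_{u_t}z_t$, with one Koopman
operator for each control \cite{peitz}. Caldarelli et al.\ \cite{ckmr} estimate
these operators by ridge regression in a reproducing kernel Hilbert space
(RKHS), and pass the estimates to a model predictive control (MPC) scheme.
Their analysis addresses two questions.

The first is how accurately the operators are learned from $n$ samples. The
answer, \cite[Theorem 2.11]{ckmr}, is our main subject; it also supplies the
sample rate in the closed-loop guarantee \cite[Theorem 3.10]{ckmr}. Its proof
follows the integral operator method \cite{smale}. It introduces a population
version of the estimator, bounds its bias by a spectral expansion, and bounds
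the sampling error with Pinelis' inequality for Hilbert space valued sums
\cite{pinelis}. Another standard route bounds the residual of the empirical
estimator, using concentration of the empirical covariance \cite{bauer}. The
earlier work closest to ours in spirit is that of Mourtada and Rosasco
\cite{mourtada}. They replace concentration by exchangeability, the
Sherman--Morrison identity and operator convexity, and bound the prediction
error in expectation. The theorem considered here asks for a uniform error
bound and an exponential tail.

We obtain both by using that the data are \emph{noiseless}. The error is then
bounded by a penalized quadrature error whose weights we may choose freely.
That functional, and Monte Carlo weights for it, are familiar from kernel
quadrature \cite[Section 3.1]{bach}; the variance computation goes back to
Maurey \cite{pisier}. We then raise the confidence by the classical device of
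independent repetitions, see, e.g., \cite{nemirovski}. Since weights may be set
to zero, the repetitions take place only in the proof and the estimator is
unchanged. Our contribution is this combination, rather than any one of its
ingredients. That noiseless data allow faster rates is known, both for
stochastic gradient descent \cite{berthier} and for kernel ridge regression
\cite{long}.

The second question is how much is lost by truncating the control horizon. The
answer in \cite[Theorem 3.4]{ckmr} has the constant of Gr\"une and Rantzer
\cite{gr}, and is proved by a recursion on the relative increments of the
finite-horizon value functions. Related estimates appear in \cite{tuna}, and a
better constant is obtained in \cite{gpsw} by solving a linear program. We
reach the latter constant directly, by combining the value iteration estimate
of Lincoln and Rantzer \cite{lincoln}, which we reprove, with a telescoping sum
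of the \emph{infinite-horizon} value function.

\paragraph*{Contributions} We provide:
\begin{itemize}
\item A self-contained proof of the identification rate of \cite{ckmr}, in a
stronger form. It uses no formula for the estimator, no comparison between
empirical and population inverses, and no concentration inequality beyond
Markov's.
\item A proof of the sub-optimality bound for exact MPC by a one-step
induction, with a better constant.
\item A direct derivation of the closed-loop guarantee for the learned model.
Where our control statements depart from the wording of \cite{ckmr}, we explain
why the change is needed.
\end{itemize}

\paragraph*{Outline} Section \ref{sec:id} treats identification, Section
\ref{sec:control} treats control, and Section \ref{sec:conclusions} concludes.
Appendices \ref{app:rate}--\ref{app:robust} contain the three proofs. Appendix
\ref{app:examples} contains counterexamples, on which the proofs do not depend.

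\paragraph*{Notations} For a real Hilbert space $\cH$, $\HS(\cH)$ is the
Hilbert space of Hilbert--Schmidt operators on $\cH$. We write
$(a\otimes b)h=\langle b,h\rangle_\cH\,a$, so that
$\norm{a\otimes b}_\HS=\norm a_\cH\norm b_\cH$ and
$\langle a\otimes b,D\rangle_\HS=\langle a,Db\rangle_\cH$. A scalar added to an
operator stands for that multiple of the identity.

\section{Koopman system identification}
\label{sec:id}

We work in the setting of \cite[Section 2]{ckmr}. In particular, $\cU$ is
finite.

\subsection{Koopman lifting in an RKHS}

Let $\cH$ be a separable RKHS on $\cX$, with kernel $k$ and measurable feature
map $\psi_x=k(x,\cdot)$. As in \cite{ckmr}, we assume throughout that for each
$u\in\cU$ there is a bounded operator $\cK_u$ on $\cH$ with
\begin{equation}
\cK_u\psi_x=\psi_{\ff_u(x)},\qquad\forall x\in\cX.
\label{eq:koopman}
\end{equation}
The lifted dynamics $f(z,u)\coloneqq\cK_uz$ thus preserve the set
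$\Psi(\cX)\coloneqq\{\psi_x:x\in\cX\}$.

\subsection{Data-driven dynamics}

For each $u$, draw $x_1,\dots,x_n$ independently from a distribution $\rho_u$
on $\cX$. Given $\gamma_u>0$, the estimator is
\begin{equation}
\widehat\cK_u\coloneqq\argmin_{W\in\HS(\cH)}
\Big\{\frac1n\sum_{i=1}^n\norm{\psi_{\ff_u(x_i)}-W\psi_{x_i}}_\cH^2
+\gamma_u\norm W_\HS^2\Big\},
\label{eq:ridge}
\end{equation}
and the surrogate dynamics are $\hat f(z,u)\coloneqq\widehat\cK_uz$.

\subsection{Learning guarantees}

The first assumption concerns the kernel alone.

\begin{assumption}[Bounded kernel]
\label{ass:kernel}
For some $\kappa<\infty$, $\sup_{x\in\cX}\norm{\psi_x}_\cH\le\kappa$.
\end{assumption}

The covariance $\Sigma_u\coloneqq\int\psi_x\otimes\psi_x\,\rho_u(dx)$ then has
its spectrum in $[0,\kappa^2]$. The second assumption ties it to the dynamics.

\begin{assumption}[Source condition]
\label{ass:source}
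For each $u\in\cU$ there are $r_u\in(1/2,1]$ and $A_u\in\HS(\cH)$ with
$\cK_u=A_u\Sigma_u^{r_u-1/2}$. We set $G_u\coloneqq\norm{A_u}_\HS$ and
$r\coloneqq\min_ur_u$.
\end{assumption}

This is the condition $\norm{\cK_u\Sigma_u^{1/2-r_u}}_\HS=G_u<\infty$ of
\cite[Assumption 2.10]{ckmr}, written without negative powers. It implies
$\cK_u\in\HS(\cH)$, which is \cite[Assumption 2.9]{ckmr}. We can now state the
main theorem.

\begin{theorem}[Koopman identification rate]
\label{thm:rate}
Let Assumptions \ref{ass:kernel} and \ref{ass:source} hold. Fix $n\ge1$,
parameters $\gamma_u>0$ and $\delta\in(0,1)$, and put
$\Lambda\coloneqq\log_2(2|\cU|/\delta)$. With probability at least $1-\delta$,
\begin{equation}
\norm{\widehat\cK_u-\cK_u}_\HS
\le\sqrt2\,G_u\Big[\Lambda\Big(\gamma_u+\frac{\kappa^2}n\Big)\Big]^{r_u-1/2},
\qquad\forall u\in\cU.
\label{eq:main}
\end{equation}
In particular, if $\gamma_u=c_un^{-1/(2r_u+1)}$ with $c_u>0$, then on the same
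event
\begin{equation}
\norm{\hat f(\psi_x,u)-f(\psi_x,u)}_\cH
\le M\sqrt\Lambda\;\kappa\,n^{-\frac{2r-1}{4r+2}},
\qquad\forall x\in\cX,\ \forall u\in\cU,
\label{eq:rate}
\end{equation}
where $M\coloneqq\sqrt2\max_uG_u(c_u+\kappa^2)^{r_u-1/2}$.
\end{theorem}

We prove the theorem in Appendix \ref{app:rate}.

Since $\sqrt\Lambda\le\Lambda$, inequality \eqref{eq:rate} gives
\cite[Theorem 2.11]{ckmr} in full, for all $n$ and $\delta$ and with an
explicit constant. Inequality \eqref{eq:main} says more: sampling acts like an
additional regularization of size $\kappa^2/n$. The choice
$\gamma_u=\kappa^2/n$, which requires no knowledge of $r_u$, gives the rate
$n^{-(r-1/2)}$. For $r=1$ this is $n^{-1/2}$. The rate $n^{-1/6}$ in
\eqref{eq:rate} therefore comes from the choice of $\gamma_u$, and is not a
limit of the estimator.

\section{Controller design and performance}
\label{sec:control}

We next turn to the closed loop, first with the exact model and then with the
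learned one.

\subsection{Optimal control problem}

Let $\ell:\bbN_0\times\cH\times\cU\to\bbR_{\ge0}$ be a stage cost. For
$T\in\bbN_0\cup\{\infty\}$, define
\[
\cJ_T(t,z,\uf)\coloneqq\sum_{j=t}^{t+T-1}\ell(j,z_j,u_j),\qquad
V_T(t,z)\coloneqq\inf_{\uf\in\cU^T}\cJ_T(t,z,\uf),
\]
where $\uf=(u_t,u_{t+1},\dots)$, $z_t=z$ and $z_{j+1}=f(z_j,u_j)$. Note that
$0=V_0\le V_T\le V_\infty$. We fix $z_0\in\Psi(\cX)$ and compare each
controller with $V_\infty(0,z_0)$.

\subsection{Exact MPC algorithm}

At time $t$ and state $z$, exact MPC applies the first entry $\mu_T(t,z)$ of a
minimizer of $\cJ_T(t,z,\cdot)$. Starting from $z_0$, this generates a control
sequence $\uf_T^\mpc$.

\subsubsection{Performance bound}

\begin{assumption}[Cost controllability]
\label{ass:control}
There is $C>1$ such that $V_\infty(t,z)\le C\,\ell(t,z,u)$ for all
$t\in\bbN_0$, $z\in\Psi(\cX)$ and $u\in\cU$.
\end{assumption}

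This is the summed form of \cite[Assumption 3.3]{ckmr}, which asks for controls
$\bar u_t,\bar u_{t+1},\dots$ whose cost at each time $j>t$ is at most
$\lambda_j\ell(t,z,u)$, and sets $C=\sum_{j\ge0}\lambda_j$. The cost at time
$t$ must be counted too, for instance through the convention $\bar u_t=u$,
$\lambda_0\ge1$. The proof in \cite{ckmr} does so tacitly; otherwise
$\lambda_0$, and hence $C$, would be arbitrary.

\begin{theorem}[Sub-optimality of exact MPC]
\label{thm:exact}
Let Assumption \ref{ass:control} hold, let $T\ge2$, and put
\[
q\coloneqq1-\frac1C,\qquad
\alpha^\star\coloneqq\frac{1-Cq^{T-1}}{1-q^{T-1}},\qquad
\alpha\coloneqq1-\frac{(C-1)^T}{C^{T-2}}.
\]
Then $\alpha^\star\ge\alpha$ and, whenever $\alpha^\star>0$,
\[
\cJ_\infty(0,z_0,\uf_T^\mpc)\le\frac1{\alpha^\star}V_\infty(0,z_0).
\]
\end{theorem}

We prove the theorem in Appendix \ref{app:exact}, where we also treat $T=1$.

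The condition $T\ge2\ln C/(\ln C-\ln(C-1))$ of \cite[Theorem 3.4]{ckmr} is
equivalent to $\alpha\ge0$. Under it, we recover their bound
$(1-\alpha)/\alpha=C^2q^T/(1-C^2q^T)$ on the relative gap, which is void for
$\alpha=0$ and decays exponentially in $T$.

\begin{remark}[Comparison with \cite{ckmr}]
\label{rem:exact}
The statement in \cite{ckmr} goes on to bound the gap by $q^T/(C^2-1)$. That
further inequality is false, see Appendix \ref{app:examples}.
\end{remark}

\subsection{Approximate MPC algorithm}

Approximate MPC computes its feedback $\hat\mu_T(t,z)$ in the same way, with
$\hat f$ in place of $f$ in the predictions. The state still evolves according
to $f$. We call the resulting control sequence $\hat\uf_T^\mpc$.

\subsubsection{Performance bound}

The following conditions correspond to \cite[Assumptions 3.6--3.8]{ckmr}. Each
is required for all $t\in\bbN_0$ and $z\in\Psi(\cX)$.

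\begin{assumption}[Stage cost decay]
\label{ass:decay}
There are $1=\beta_0\ge\beta_1\ge\dots>0$ with
$B\coloneqq\sum_t\beta_t<\infty$ and $\ell(t,z,u)\le\beta_t\,\ell(0,z,u)$ for
all $u\in\cU$.
\end{assumption}

\begin{assumption}[Lyapunov decrease]
\label{ass:lyapunov}
There are $\widehat\alpha_T>0$ and $\widehat\xi_T\ge0$ such that, for
$u=\hat\mu_T(t,z)$,
\[
V_T(0,\hat f(z,u))-V_T(0,z)\le-\widehat\alpha_T\,\ell(0,z,u)+\widehat\xi_T.
\]
\end{assumption}

\begin{assumption}[Error propagation]
\label{ass:propagation}
There is a continuous non-decreasing $\omega_T:\bbR_{\ge0}\to\bbR_{\ge0}$ with
$\omega_T(0)=0$ such that, for $u=\hat\mu_T(t,z)$,
\[
V_T(0,f(z,u))-V_T(0,\hat f(z,u))
\le\omega_T\big(\norm{f(z,u)-\hat f(z,u)}_\cH\big).
\]
\end{assumption}

\begin{theorem}[Sub-optimality of approximate MPC]
\label{thm:robust}
Let Assumptions \ref{ass:decay}--\ref{ass:propagation} hold and let
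$\varepsilon\ge0$. On the event that
\begin{equation}
\norm{f(z,\hat\mu_T(t,z))-\hat f(z,\hat\mu_T(t,z))}_\cH\le\varepsilon,
\qquad\forall t\in\bbN_0,\ \forall z\in\Psi(\cX),
\label{eq:mismatch}
\end{equation}
we have
\begin{equation}
\cJ_\infty(0,z_0,\hat\uf_T^\mpc)\le\frac1{\widehat\alpha_T}V_\infty(0,z_0)
+\frac B{\widehat\alpha_T}\big(\widehat\xi_T+\omega_T(\varepsilon)\big).
\label{eq:robust}
\end{equation}
Under Assumptions \ref{ass:kernel} and \ref{ass:source}, this event has
probability at least $1-\delta$ for
$\varepsilon=\sqrt2\,\kappa\max_uG_u[\Lambda(\gamma_u+\kappa^2/n)]^{r_u-1/2}$.
\end{theorem}

We prove the theorem in Appendix \ref{app:robust}.

Replacing $\omega_T$ by a majorant independent of $T$ gives the bound of
\cite[Theorem 3.10]{ckmr}. With $\gamma_u=\kappa^2/n$, it now holds with
$\varepsilon$ of order $n^{-(r-1/2)}$.

\begin{remark}[Implicit hypotheses]
\label{rem:robust}
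The statement in \cite{ckmr} does not ask that $(\beta_t)$ be non-increasing,
and imposes \eqref{eq:mismatch} only at $t=0$. Its proof uses monotonicity, and
uses \eqref{eq:mismatch} at all times. Appendix \ref{app:examples} shows that
\eqref{eq:robust} can fail if either is dropped.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the Koopman identification rate from the Cauchy--Schwarz
inequality, one variance computation and Markov's inequality, and the two
control bounds from telescoping sums. The identification proof depends on the
dynamics being deterministic and on the samples being independent. It would be
interesting to adapt it to data from a single trajectory. As in \cite{ckmr},
Assumption \ref{ass:lyapunov} remains a hypothesis to be checked for the system
at hand.

\appendix

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

Fix $u$, put $s\coloneqq r_u-1/2\in(0,1/2]$, and omit the index $u$. Write
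$\psi_i\coloneqq\psi_{x_i}$, $D\coloneqq\cK-\widehat\cK$ and
$L\coloneqq\kappa^2+n\gamma$.

\paragraph*{Any weights bound the error}
By \eqref{eq:koopman}, the residuals of $\widehat\cK$ in \eqref{eq:ridge} are
$D\psi_i$. The derivative of the objective at $\widehat\cK$ in the direction
$D$ vanishes, that is,
$\frac1n\sum_i\norm{D\psi_i}_\cH^2=\gamma\langle\cK-D,D\rangle_\HS$. Hence, for
any $v_1,\dots,v_n\in\cH$,
\[
S\coloneqq\norm D_\HS^2+\frac1{n\gamma}\sum_i\norm{D\psi_i}_\cH^2
=\langle\cK,D\rangle_\HS
=\Big\langle\cK-\sum_iv_i\otimes\psi_i,\,D\Big\rangle_\HS
+\sum_i\langle v_i,D\psi_i\rangle_\cH.
\]
By Cauchy--Schwarz, the right-hand side is at most $\sqrt{QS}$, with $Q$ as
below. Therefore
\begin{equation}
\norm D_\HS^2\le S\le
Q\coloneqq\Big\lVert\cK-\sum_iv_i\otimes\psi_i\Big\rVert_\HS^2
+n\gamma\sum_i\norm{v_i}_\cH^2.
\label{eq:weights}
\end{equation}

\paragraph*{Monte Carlo weights}
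Let $I\subseteq\{1,\dots,n\}$ have $m\ge0$ elements, and let
$W\coloneqq\cK(L+m\Sigma)^{-1}$, so that $\cK-mW\Sigma=LW$. Take $v_i=W\psi_i$
for $i\in I$ and $v_i=0$ otherwise, and call $Q_I$ the resulting value of $Q$.
For $i\in I$, the terms $v_i\otimes\psi_i$ are independent, with mean $W\Sigma$
and variance at most
$\kappa^2\E\norm{v_i}_\cH^2=\kappa^2\norm{W\Sigma^{1/2}}_\HS^2$. Since
variances add,
\begin{equation}
\E Q_I\le L^2\norm W_\HS^2+mL\norm{W\Sigma^{1/2}}_\HS^2
=L\norm{\cK(L+m\Sigma)^{-1/2}}_\HS^2
\le G^2\Big(\frac L{m+1}\Big)^{2s}.
\label{eq:mean}
\end{equation}
The last step uses $\cK=A\Sigma^s$ and the fact that, as $2s\le1$, every
$\sigma\in[0,L]$ satisfies
\[
\frac{L\sigma^{2s}}{L+m\sigma}
\le\Big(\frac{L\sigma}{L+m\sigma}\Big)^{2s}
\le\Big(\frac L{m+1}\Big)^{2s}.
\]

\paragraph*{One good block suffices}
Let $p\coloneqq\lceil\log_2(|\cU|/\delta)\rceil\in[1,\Lambda]$, and take
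disjoint sets $I_1,\dots,I_p$ of size $m=\lfloor n/p\rfloor$ (empty if $p>n$).
Since $m+1\ge n/\Lambda$, \eqref{eq:mean} and Markov's inequality show that
each $Q_{I_j}$ exceeds $2G^2(\Lambda L/n)^{2s}$ with probability at most $1/2$.
The $Q_{I_j}$ are independent, and $\norm D_\HS^2\le\min_jQ_{I_j}$ by
\eqref{eq:weights}. Thus
\[
\mathbb P\big(\norm D_\HS^2>2G^2(\Lambda L/n)^{2s}\big)
\le2^{-p}\le\delta/|\cU|,
\]
and a union bound over $u$ proves \eqref{eq:main}.

For \eqref{eq:rate}, use $\norm{D\psi_x}_\cH\le\kappa\norm D_\HS$,
$\Lambda^s\le\sqrt\Lambda$ and
$\gamma_u+\kappa^2/n\le(c_u+\kappa^2)n^{-1/(2r_u+1)}$, and note that
$(2r_u-1)/(4r_u+2)$ increases with $r_u$. \qed

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

We show by induction that $V_j\ge(1-q^j)V_\infty$ on $\bbN_0\times\Psi(\cX)$.
The case $j=0$ is trivial. Assume the claim for $j$, let $u$ be the first entry
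of any minimizer of $\cJ_{j+1}(t,z,\cdot)$, and abbreviate $\ell=\ell(t,z,u)$,
$V=V_\infty(t,z)$ and $V^+=V_\infty(t+1,f(z,u))$. These are finite, with
$V\le C\ell$ and $V\le\ell+V^+$. Hence
\begin{align}
V_{j+1}(t,z)&=\ell+V_j(t+1,f(z,u))\ge\ell+(1-q^j)V^+\label{eq:bellman}\\
&=q^j\ell+(1-q^j)(\ell+V^+)\ge(q^j/C+1-q^j)V=(1-q^{j+1})V,\nonumber
\end{align}
which completes the induction.

For $j=T-1$ and $u=\mu_T(t,z)$, \eqref{eq:bellman} gives
$V\ge\ell+(1-q^{T-1})V^+$. Subtracting $q^{T-1}V\le Cq^{T-1}\ell$ and dividing
by $1-q^{T-1}$, we get
\[
\alpha^\star\ell\le V-V^+.
\]
Summing along the closed loop proves the bound. Finally, $1-q^{T-1}\ge1/C$
gives $1-\alpha^\star=Cq^T/(1-q^{T-1})\le C^2q^T=1-\alpha$. \qed

\begin{remark}[Horizon one]
For $C$ close to $1$, the horizon condition of \cite{ckmr} also admits $T=1$.
Under \cite[Assumption 3.3]{ckmr} with $\bar u_t=u$ and $\lambda_0\ge1$, each
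closed-loop stage cost is then at most $C-1$ times the previous one, and the
first is at most $V_\infty(0,z_0)$. The total is at most
$V_\infty(0,z_0)/(2-C)$. As $2-C\ge1-C(C-1)=\alpha$, the bound
$(1-\alpha)/\alpha$ holds here too.
\end{remark}

\section{Proof of Theorem \ref{thm:robust}}
\label{app:robust}

This is the telescoping argument of \cite{ckmr}, with the weights placed inside
the differences. Let $(z_t,u_t)$ be the closed loop,
$P_t\coloneqq V_T(0,z_t)\ge0$ and
$e\coloneqq\widehat\xi_T+\omega_T(\varepsilon)$. Adding Assumptions
\ref{ass:lyapunov} and \ref{ass:propagation} and using \eqref{eq:mismatch}
gives $\widehat\alpha_T\,\ell(0,z_t,u_t)\le P_t-P_{t+1}+e$. By Assumption
\ref{ass:decay},
\[
\widehat\alpha_T\,\ell(t,z_t,u_t)\le\beta_tP_t-\beta_{t+1}P_{t+1}+\beta_te.
\]
Summing over $t$ and using $P_0\le V_\infty(0,z_0)$ proves \eqref{eq:robust}.
The last claim follows from \eqref{eq:main} and $\norm z_\cH\le\kappa$ on
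$\Psi(\cX)$. \qed

\section{Counterexamples}
\label{app:examples}

We justify Remarks \ref{rem:exact} and \ref{rem:robust}. Take
$\cX=\{0,1,2,3\}$, $\cU=\{a,b\}$, $T=2$, the kernel $k(x,y)=\mathbf 1_{x=y}$,
uniform sampling, and $\ell(t,z,u)=\sum_x|z(x)|\,g(t,x,u)$ with $g(t,0,u)=0$.
Assumptions \ref{ass:kernel} and \ref{ass:source} hold. If $x$ occurs $N$ times
in the sample for $u$, then
$\widehat\cK_u\psi_x=\frac N{N+n\gamma_u}\psi_{\ff_u(x)}$. The value functions
are positively homogeneous, so Assumption \ref{ass:propagation} holds for every
horizon with $\omega_T(y)=y\max_xV_\infty(0,\psi_x)$.

\paragraph*{The bound $q^T/(C^2-1)$}
Let $\ff_u(x)=\max\{x-1,0\}$, except that $\ff_b(3)=0$. Let $g$ vanish except
for $g(0,3,a)=20$, $g(0,3,b)=31$, $g(1,2,\cdot)=10$ and $g(2,1,\cdot)=4$. Then
\cite[Assumption 3.3]{ckmr} holds with $\bar u_t=u$ and
$\lambda=(1,0.5,0.4,0,\dots)$, so $C=1.9$ and $\alpha=0.19$. From $x_0=3$,
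exact MPC pays $34$, while the optimum is $31$. The relative gap is
$3/31>0.09>q^2/(C^2-1)$.

\paragraph*{Non-monotone weights}
Keep these dynamics and let $g(t,x,u)=\beta_tc(x,u)$, where
$c(1,\cdot)=c(2,\cdot)=1$, $c(3,a)=2$, $c(3,b)=4$ and
$\beta=(1,1,17,2^{-3},2^{-4},\dots)$. Then $V_2(0,\psi_x)=x$, and Assumption
\ref{ass:lyapunov} holds with $\widehat\alpha_2=1/4$, $\widehat\xi_2=0$. From
$x_0=3$, approximate MPC starts with $a$ and pays $20$, while the optimum is
$4$. With $\gamma_u=1/n$, the right-hand side of \eqref{eq:robust} tends to
$16$ as $n\to\infty$.

\paragraph*{Mismatch at time zero only}
Let both controls map $2$ to $1$ and map $0,3$ to $0$, and let $\ff_a(1)=0$,
$\ff_b(1)=3$. Let $g(t,x,u)=w(t,u)c(x)$, where $c(1)=c(2)=1$, $c(3)=160$,
$w(t,a)=2^{-t}$, $w(0,b)=3$, and $w(t,b)=2^{-t-1}$ for $t\ge1$. Take
$\gamma_a=1/n$ and $\gamma_b=320$. The values $V_2(0,\psi_x)$ are
$0,1,5/4,160$, and Assumptions \ref{ass:decay} and \ref{ass:lyapunov} hold with
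$\beta_t=2^{-t}$, $\widehat\alpha_2=1/12$, $\widehat\xi_2=0$. Breaking ties in
favor of $a$, we have $\hat\mu_2(0,\psi_x)=a$ for all $x$, so the mismatch at
$t=0$ tends to zero in probability. From $x_0=2$, however, the controller
applies $b$ at time $1$ and pays at least $20$ at time $2$. The optimum is
$3/2$, so the right-hand side of \eqref{eq:robust} would tend to $18$.

\end{document}
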